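# UPPER BOUNDS FOR GMRES AND FOR MATRIX FUNCTIONS FROM THE POLYNOMIAL NUMERICAL HULL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial numerical hull $\mathcal H_k(A)$ of degree $k$ of a matrix $A$ gives a lower bound on the ideal GMRES approximation at step $k$. This bound is known to be far from tight for certain Jordan blocks. We show that the hull also gives upper bounds, and that these do not depend on the order of $A$. Outside the hull, the resolvent norm at $z$ is at most $2\cdot 41^k\|zI-A\|^{k-1}/\operatorname{dist}(z,\mathcal H_k(A))^k$. It follows that $\|f(A)\|$ is bounded in terms of $\|A\|$ and the derivatives of the polynomial $f$ up to order $k+1$ on the convex hull of $\mathcal H_k(A)$. Our main result concerns a nonsingular matrix with condition number $\kappa$. If the lower bound reaches a tolerance $\varepsilon\le 1/2$ at step $k$, then ideal GMRES, and hence GMRES with any initial residual, reaches this tolerance within $17k^2\log(20k\kappa)$ steps. For $\varepsilon=1/2$, large $k$ and $\kappa\ge k$, this number is optimal up to an absolute constant. The dependence on $\kappa$ cannot be removed, already for $k=6$.

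**Key words.** GMRES convergence, ideal GMRES, polynomial numerical hull, resolvent estimates, matrix functions, harmonic measure.

## 1. Introduction.

Let the GMRES method [20] be applied to a linear system $Ax=b$ with a nonsingular $n$ by $n$ matrix $A$. We write $\mathcal P_m$ for the polynomials of degree at most $m$, and $\pi_m$ for those $p\in\mathcal P_m$ with $p(0)=1$. In the Euclidean norm, the $m$th residual satisfies $\|r_m\|=\min_{p\in\pi_m}\|p(A)r_0\|$. The relative residual norm is therefore at most the *worst-case GMRES approximation* $\Psi_m^A$, which in turn is at most the *ideal GMRES approximation* $\Phi_m^A$ of [15],

$$\Psi_m^A\equiv\max_{\|r_0\|=1}\min_{p\in\pi_m}\|p(A)r_0\|\;\le\;\Phi_m^A\equiv\min_{p\in\pi_m}\|p(A)\|. \tag{1.1}$$

For normal $A$, the value $\Phi_m^A$ solves a scalar approximation problem on the spectrum $\sigma(A)$. For nonnormal $A$, one would like to have a set in the complex plane that plays the same role. A candidate is Nevanlinna's *polynomial numerical hull of degree $k$* [17],

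$$\mathcal H_k(A)\equiv\{z\in\mathbb C:\ |p(z)|\le\|p(A)\|\ \text{ for all } p\in\mathcal P_k\}, \tag{1.2}$$

which Greenbaum [13, 14] developed as a tool for estimating norms of matrix functions. These sets decrease from the field of values $\mathcal H_1(A)$ to the spectrum $\mathcal H_n(A)$. We denote the values of the associated scalar problems by

$$\Theta_{k,\ell}^A\equiv\min_{p\in\pi_\ell}\ \max_{z\in\mathcal H_k(A)}|p(z)|,\qquad \Theta_k^A\equiv\Theta_{k,k}^A .$$

The definition (1.2) gives

$$\Theta_k^A\le\Phi_k^A . \tag{1.3}$$

Equality holds when $A$ is normal, and it also holds when $\Phi_k^A=1$ [11, 13].

Tichý and Liesen [21] asked how well (1.3) describes the convergence of ideal GMRES; see also [22]. Building on [10, 14], they studied the $n$ by $n$ Jordan block with eigenvalue one. For even $n$ and $k\le n/2$, the two sides of (1.3) agree up to a factor two. For $k=n-1$, however, $\Phi_k^A$ is of order $1/\log n$, while $\Theta_k^A=\mathcal O(n^{-1}\log n)$. This leaves open how large the discrepancy can be for a general matrix, and whether a small value of $\Theta_k^A$ guarantees any progress of GMRES.

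An answer requires upper bounds in terms of $\mathcal H_k(A)$. For $k=1$ they follow from Crouzeix's theorem [2, 4], which now holds with the constant two; see [3]. For $k=n$ there are the classical estimates in terms of $\sigma(A)$ and $\|A\|$, such as those of Gelfand and Shilov [12] and Elsner [9], but these depend on $n$. Upper bounds are also available for a single lemniscate $\{|p(z)|\le\|p(A)\|\}$ [16, 18]. The hull is an intersection of infinitely many lemniscates, and it may be much smaller than each of them. It has been characterized in several ways [1, 5], but for $k\ge2$ we know of no earlier general upper bound in terms of $\mathcal H_k(A)$ that is independent of $n$.

In this paper we prove such bounds. We first show that outside $\mathcal H_k(A)$ the resolvent of any matrix obeys, up to a factor $2\cdot41^k$, the estimate that the resolvent of a $k$ by $k$ matrix obeys outside its spectrum. We then compare the step at which ideal GMRES reaches a tolerance with the step predicted by (1.3),

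$$m_A(\varepsilon)\equiv\min\{m:\Phi_m^A\le\varepsilon\},\qquad h_A(\varepsilon)\equiv\min\{k:\Theta_k^A\le\varepsilon\}.$$

With $\kappa(A)\equiv\|A\|\|A^{-1}\|$, we prove that every nonsingular $A$ satisfies

$$h_A(\varepsilon)\;\le\; m_A(\varepsilon)\;\le\;17\,h_A(\varepsilon)^2\log\big(20\,h_A(\varepsilon)\,\kappa(A)\big),\qquad 0<\varepsilon\le\tfrac12 . \tag{1.4}$$

Both the square and the logarithm of the condition number are necessary. For large $k$ and $K\ge k$, the largest value of $m_A(1/2)$ over all matrices with $h_A(1/2)\le k$ and $\kappa(A)\le K$ is of exact order $k^2\log K$. For fixed $K>1$ our upper and lower bounds differ by a factor $\log k$.

Section 2 collects the tools that we need. In Section 3 we prove the resolvent estimate and a bound for matrix functions. Section 4 contains the upper bound for ideal GMRES, and Section 5 shows that it is sharp. Section 6 discusses the results and the remaining questions.

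## 2. Basic properties and tools.

Throughout, $R(z)\equiv(zI-A)^{-1}$. The set $\mathcal H_k(A)$ is compact, contains $\sigma(A)$, and lies in the disk $|z|\le\|A\|$. The next two lemmas contain known facts, cf. [1, 13, 17] for the first one. We include the short proofs.

**LEMMA 2.1.** *(i) If $q\in\mathcal P_k$, the Hermitian part of $q(A)$ is positive semidefinite, and $\operatorname{Re}q(z)<0$, then $z\notin\mathcal H_k(A)$.*

*(ii) If $z\in\mathcal H_{Nk}(A)$, then $z^N\in\mathcal H_k(A^N)$.*

*Proof.* For $t>0$ we have $\|I-tq(A)\|^2\le1+t^2\|q(A)\|^2$ and $|1-tq(z)|\ge1+t|\operatorname{Re}q(z)|$. For small $t$ the polynomial $1-tq$ thus excludes $z$ from the hull. For (ii), apply (1.2) to the polynomials $p(z^N)$ with $p\in\mathcal P_k$. ☐

**LEMMA 2.2.** *Let $A$ be $n$ by $n$ and nonsingular. Then $\hat A\equiv I_n\otimes A$ has the same spectrum, hulls and condition number as $A$, and $\Psi_m^{\hat A}=\Phi_m^{\hat A}=\Phi_m^A$ for all $m$.*

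*Proof.* Since $\|p(\hat A)\|=\|p(A)\|$ for all $p$, only the equality for $\Psi_m^{\hat A}$ needs a proof. Let $X$ range over the positive semidefinite matrices of trace one. The function $\operatorname{trace}(p(A)Xp(A)^H)$ is convex in $p$ and linear in $X$, and its maximum over $X$ is $\|p(A)\|^2$. By the minimax theorem, some $X$ satisfies $\min_{p\in\pi_m}\|p(A)X^{1/2}\|_F=\Phi_m^A$. Stack the columns of $X^{1/2}$ to obtain the initial residual for $\hat A$. ☐

We will use subharmonic functions and harmonic measure as in [19]. Recall that $\log\|R(z)\|$ is subharmonic outside $\sigma(A)$. Recall also that the harmonic measure of a domain at a point is the exit distribution of Brownian motion started at that point. The next lemma is the Beurling–Nevanlinna theorem [19, Section 4.5], after a Möbius transformation that moves $w_0$ to the origin.

**LEMMA 2.3.** *Let $w_0,w_1$ lie in the open unit disk, and let $\Gamma$ be a path in the closed disk from $w_0$ to the unit circle. Then Brownian motion started at $w_1$ reaches the unit circle before $\Gamma$ with probability at most*

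$$\frac4\pi\arctan\sqrt s,\qquad s\equiv\Big|\frac{w_0-w_1}{1-\bar w_0w_1}\Big| .$$

For $s=1/3$ this bound equals $2/3$. Hence if $|w_0|=1/3$ and $v$ is subharmonic near the closed unit disk, then

$$v\le b_2\text{ on the disk and } v\le b_1\le b_2\text{ on }\Gamma\quad\Longrightarrow\quad v(0)\le\tfrac13b_1+\tfrac23b_2 . \tag{2.1}$$

Our paths will come from the following observation. If $q$ is a nonconstant polynomial, then every ray starting at $q(w_0)$ is the image under $q$ of a path from $w_0$ to infinity. Indeed, a root of $q(w)-c$ can be followed continuously as $c$ moves along the ray.

## 3. The resolvent outside the polynomial numerical hull.

A point $z\notin\mathcal H_k(A)$ is excluded by a polynomial with $|p(z)|>\|p(A)\|$. The margin in this inequality can be arbitrarily small, even far from the hull, so it gives no useful bound on $\|R(z)\|$. However, the same polynomial gives a uniform bound along a path that starts near $z$.

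**LEMMA 3.1.** *Let $z\notin\mathcal H_k(A)$, $a\equiv\|zI-A\|$, and $0<r\le a/9$. Then there is a path $\Gamma\subset\mathbb C\setminus\sigma(A)$ from a point of the circle $|w-z|=r$ to infinity, such that*

$$\|R(w)\|\le\frac{27}{8}\,\frac{a^{k-1}}{r^k}\qquad\text{for all } w\in\Gamma \text{ with } |w-z|\le a/3 .$$

*Proof.* There is a polynomial $p(w)=1+\sum_{j=1}^kc_j(w-z)^j$ with $\|p(A)\|<1$, and it is not constant. Let $1+\mu$ be the maximum of $\operatorname{Re}p$ on the circle $|w-z|=r$, attained at $w_0$. Then $\mu>0$. On this circle the function $1+\mu-\operatorname{Re}p$ is nonnegative and has mean value $\mu$. Its $j$th Fourier coefficient is $-c_jr^j/2$, and therefore

$$|c_j|\le2\mu r^{-j},\qquad j=1,\dots,k. \tag{3.1}$$

Let $\Gamma$ be a path from $w_0$ to infinity on which $p$ takes the values $p(w_0)+t$, $t\ge0$. For $w\in\Gamma$ we have $|p(w)|\ge1+\mu$. Thus $p(w)I-p(A)$ is invertible, with an inverse of norm at most $1/\mu$. Moreover,

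$$p(w)I-p(A)=(wI-A)\sum_{j=1}^kc_j\sum_{i=0}^{j-1}(w-z)^i(A-zI)^{j-1-i}.$$

Hence $w\notin\sigma(A)$. If $|w-z|\le a/3$, the inner sum has norm at most $\frac32a^{j-1}$, and (3.1) gives

$$\|R(w)\|\le\frac1\mu\sum_{j=1}^k2\mu r^{-j}\cdot\frac32a^{j-1}\le\frac{3a^{k-1}}{r^k}\sum_{i\ge0}9^{-i}=\frac{27}8\,\frac{a^{k-1}}{r^k}.\qquad ☐$$

The unknown number $\mu$ has cancelled. To pass from paths to points, we apply the lemma where a weighted resolvent norm is largest. This step is in the spirit of Domar's method for majorizing subharmonic functions [7].

**THEOREM 3.2.** *For every square matrix $A$, every $k\ge1$, and every $z_0\notin\mathcal H_k(A)$,*

$$\|(z_0I-A)^{-1}\|\;\le\;2\cdot41^k\,\frac{\|z_0I-A\|^{k-1}}{\operatorname{dist}(z_0,\mathcal H_k(A))^k}. \tag{3.2}$$

*Proof.* Fix $0<d<\operatorname{dist}(z_0,\mathcal H_k(A))$. The function

$$F(w)\equiv(d-|w-z_0|)^k\,\|R(w)\|$$

is continuous on the disk $|w-z_0|\le d$ and vanishes on its boundary. Let $z$ be a point where it is maximal, and put $\delta\equiv d-|z-z_0|>0$ and $a\equiv\|zI-A\|$. Since the hull contains an eigenvalue, we have $\delta\le a$ and $d\le\|z_0I-A\|$. The second inequality gives $a\le2\|z_0I-A\|$.

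On the disk $\Delta\equiv\{|w-z|\le\delta/3\}$ we have $d-|w-z_0|\ge2\delta/3$. The maximality of $F(z)$ therefore implies

$$\|R(w)\|\le(3/2)^k\|R(z)\|,\qquad w\in\Delta .$$

Lemma 3.1 with $r=\delta/9$ gives a path in $\Delta$, from the circle $|w-z|=\delta/9$ to $\partial\Delta$, on which

$$\|R(w)\|\le\beta\equiv\tfrac{27}8\,a^{k-1}(9/\delta)^k .$$

We claim that $\|R(z)\|\le(9/4)^k\beta$. This is clear if $\beta>(3/2)^k\|R(z)\|$. Otherwise we apply (2.1) to $\log\|R\|$ on $\Delta$ and obtain

$$\log\|R(z)\|\le\tfrac13\log\beta+\tfrac23\big(k\log\tfrac32+\log\|R(z)\|\big),$$

which is the claim. Consequently,

$$d^k\|R(z_0)\|=F(z_0)\le F(z)\le\frac{27}8\Big(\frac{81}4\Big)^ka^{k-1}\le\frac{27}{16}\Big(\frac{81}2\Big)^k\|z_0I-A\|^{k-1}.$$

Letting $d$ increase to $\operatorname{dist}(z_0,\mathcal H_k(A))$ completes the proof. ☐

As an example, let $k\ge2$ and consider the $k$ by $k$ cyclic shift with weights $1,\dots,1,s$, where $0<s\le1$. Then $A^k=sI$ and $\mathcal H_k(A)=\{z:z^k=s\}$. Since $\|A\|=1$ and $\|A^{-1}\|=1/s$, the quotient in (3.2) equals $\|A^{-1}\|$ at $z_0=0$. Thus only the factor $2\cdot41^k$ can be improved.

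If $z\notin\sigma(A)$ is an eigenvalue of $A+E$, then $\|R(z)\|\,\|E\|\ge1$ and $\|zI-A\|\le2\|A\|+\|E\|$. Hence every eigenvalue $z$ of $A+E$ satisfies

$$\operatorname{dist}(z,\mathcal H_k(A))\le82\,\big(2\|A\|+\|E\|\big)^{1-1/k}\,\|E\|^{1/k}. \tag{3.3}$$

For $k=n$ this is Elsner's bound [9] up to an absolute constant. In general, (3.3) confines the $\epsilon$-pseudospectrum to a neighborhood of $\mathcal H_k(A)$ of width $\mathcal O(\epsilon^{1/k})$, for fixed $\|A\|$ and independently of $n$.

The inequality of Gelfand and Shilov [12] bounds $\|f(A)\|$ by the derivatives of $f$ up to order $n-1$ on the convex hull of $\sigma(A)$. Combining (3.2) with Dyn'kin's calculus [8], we obtain a version in which $n$ does not appear.

**THEOREM 3.3.** *Let $A$ be a square matrix, $k\ge1$, and $f$ a polynomial of any degree. Let $M_j$ be the maximum of $|f^{(j)}|$ on the convex hull of $\mathcal H_k(A)$. Then*

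$$\|f(A)\|\le2\sum_{j=0}^k\frac{(3\|A\|)^j}{j!}M_j+\frac{3\cdot123^k\,\|A\|^{k+1}}{k!}M_{k+1}.$$

*Proof.* The case $A=0$ is trivial, so by scaling we may assume $\|A\|=1$. For $0<\epsilon<1$, let $\mathcal C$ be the closed $\epsilon$-neighborhood of the convex hull of $\mathcal H_k(A)$, and let $y=y(z)$ be the point of $\mathcal C$ nearest to $z$. The map $y$ has Lipschitz constant one. The function

$$\tilde f(z)\equiv\sum_{j=0}^k\frac{f^{(j)}(y)}{j!}(z-y)^j$$

is locally Lipschitz and equals $f$ on $\mathcal C$. When it is differentiated, the sum telescopes, so that almost everywhere

$$\bar\partial\tilde f=\frac{f^{(k+1)}(y)}{k!}(z-y)^k\,\bar\partial y,\qquad|\bar\partial y|\le1 .$$

Green's formula for the region $U\equiv\{|z|<2\}\setminus\mathcal C$ gives

$$f(A)=\frac1{2\pi\mathbf i}\oint_{|z|=2}\tilde f(z)R(z)\,dz-\frac1\pi\iint_U\bar\partial\tilde f(z)\,R(z)\,d\,\mathrm{area}.$$

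On the circle, $\|R(z)\|\le1$ and $|z-y|\le3$. In $U$ we have $|z-y|\le\operatorname{dist}(z,\mathcal H_k(A))$ and $\|zI-A\|\le3$. Hence $|z-y|^k\|R(z)\|\le\frac23\,123^k$ by (3.2). The area of $U$ is at most $4\pi$. This proves the assertion with the maxima taken over $\mathcal C$, and we let $\epsilon\to0$. ☐

## 4. An upper bound on the ideal GMRES approximation.

Suppose that $p\in\pi_\ell$ is small on $\mathcal H_k(A)$. It is natural to estimate the powers of $p(A)$ by a Cauchy integral over a level curve of $p$, as in the pseudospectral bounds for GMRES [24]. However, some components of the level curve may be exponentially small in $\ell$, and (3.2) is poor on them. We therefore replace the maximum of the resolvent norm on the curve by a geometric mean, and we show that small components carry little weight.

For a nonconstant $p\in\pi_\ell$ and $0<\tau<1$, define

$$\Omega\equiv\{z:|p(z)|>\tau\},\qquad u(z)\equiv\log\frac{|p(z)|}\tau,\qquad u_0\equiv u(0)=\log\frac1\tau .$$

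By the maximum principle $\Omega$ is connected, and it contains the origin. Let $\omega$ be the harmonic measure of $\Omega$ at the origin. It is a probability measure on the curve $\partial\Omega$. Our first lemma adapts the classical Bernstein–Walsh argument.

**LEMMA 4.1.** *If $|p|<\tau$ on $\sigma(A)$ and $\Phi_m^A>0$, then*

$$\log\Phi_m^A\le-\frac{m+1}\ell\,u_0+\int\log\|AR(\zeta)\|\,d\omega(\zeta).$$

*Proof.* The number $\Phi_m^A$ is the distance from $I$ to the span of $A,\dots,A^m$. Hence there is a linear functional $\mathcal L$ of norm one with $\mathcal L(I)=\Phi_m^A$ and $\mathcal L(A^j)=0$ for $j=1,\dots,m$. The function $\varphi(z)\equiv\mathcal L(AR(z))$ is analytic on $\overline\Omega$ and satisfies $\varphi(0)=-\Phi_m^A$. For large $|z|$,

$$\varphi(z)=\sum_{j\ge1}\mathcal L(A^j)z^{-j}=\mathcal O(|z|^{-m-1}).$$

Therefore $v\equiv\log|\varphi|+\frac{m+1}\ell u$ is subharmonic near $\overline\Omega$ and bounded above at infinity. It follows that $v(0)\le\int v\,d\omega$. On $\partial\Omega$ we have $u=0$ and $|\varphi|\le\|AR\|$, which gives the assertion. ☐

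**LEMMA 4.2.** *Suppose that all zeros of $p$ have modulus at least $d>0$. For $\zeta\in\partial\Omega$, let $\delta(\zeta)$ be the distance from $\zeta$ to the nearest zero, and let $X(\zeta)\equiv\max\{0,\log(d/\delta(\zeta))\}$. Then*

$$\omega\{X\ge t\}\le\frac{2u_0}t+\frac{4\ell}\pi\,e^{-t/4},\qquad t>0 .$$

*Proof.* Fix $t$ and put $\rho\equiv de^{-t/2}$. Consider those zeros $\xi_j$ of $p$ for which some $\zeta_j\in\partial\Omega$ satisfies $|\zeta_j-\xi_j|\le de^{-t}$. There are at most $\ell$ of them. Each disk $\Delta_j\equiv\{|z-\xi_j|\le\rho\}$ contains $\zeta_j$ and does not contain the origin.

The polynomial $q_j(z)\equiv p(z)/(z-\xi_j)$ satisfies $|q_j(\zeta_j)|\ge\tau e^t/d$. Hence there is a path from $\zeta_j$ to infinity on which $|q_j|\ge\tau e^t/d$. (If $q_j$ is constant, any ray will do.) Let $\Gamma_j$ be the part of this path that begins at its last point in $\Delta_j$. On $\Gamma_j$ we have $|p|\ge\rho\tau e^t/d$, that is, $u\ge t/2$.

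Now start Brownian motion at the origin. If it leaves $\Omega$ at a point where $X\ge t$, then this point lies in one of the disks $\Delta_j$. So at least one of the following events occurs.

(a) The function $u$ reaches the value $t/2$ before the motion leaves $\Omega$.

(b) For some $j$, the motion reaches $\Delta_j$ before $\Gamma_j$.

Since $u$ is positive and harmonic in $\Omega$, its value along the stopped motion is a nonnegative supermartingale. The maximal inequality bounds the probability of (a) by $2u_0/t$.

For (b), use the map $w=\rho/(z-\xi_j)$. It takes the exterior of $\Delta_j$ to the unit disk, and $\Gamma_j\cup\{\infty\}$ to a path joining $w=0$ to the unit circle. It takes the starting point to a point of modulus at most $e^{-t/2}$. By conformal invariance and Lemma 2.3, the probability for each $j$ is at most $\frac4\pi e^{-t/4}$. ☐

We are ready for the main result.

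**THEOREM 4.3.** *Let $A$ be nonsingular, let $k,\ell\ge1$, and suppose that $\Theta_{k,\ell}^A\le\theta$ for some $0<\theta\le1/2$. Let $\kappa$ be either of the numbers $\kappa(A)$ and $\|A\|/\operatorname{dist}(0,\mathcal H_k(A))$, and put $\Lambda\equiv\log(20\ell\kappa)$. Then for all $m\ge1$,*

$$\Psi_m^A\le\Phi_m^A\le\theta^{\,\frac34\left(\frac{m+1}\ell-16k\Lambda\right)}. \tag{4.1}$$

*In particular, $\Phi_m^A\le\theta$ for $m=\lfloor17k\ell\Lambda\rfloor$.*

*Proof.* The assumption implies $0\notin\mathcal H_k(A)$, so both choices of $\kappa$ are finite. All quantities are invariant under scaling of $A$. We may thus assume $\|A\|=1$, and also $\Phi_m^A>0$. Put $d\equiv1/(8\kappa)$. For either choice of $\kappa$ we have $\kappa\ge1$, and all eigenvalues have modulus at least $8d$.

Take a polynomial in $\pi_\ell$ whose modulus on $\mathcal H_k(A)$ is at most $\theta$. Delete its factors $1-z/\xi$ with $|\xi|<d$, each of which has modulus at least one for $|z|\ge2d$. The remaining polynomial $p\in\pi_\ell$ has zeros of modulus at least $d$, and

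$$|p(z)|\le\theta\qquad\text{for } z\in\mathcal H_k(A)\text{ with }|z|\ge2d. \tag{4.2}$$

In particular $|p|\le\theta$ on $\sigma(A)$, so $p$ is not constant. We apply Lemmas 4.1 and 4.2 with $\tau\equiv\theta^{3/4}$. Note that $u_0=\frac34\log(1/\theta)>\frac12$.

We first estimate the integrand in Lemma 4.1. Let $\zeta\in\partial\Omega$. If $|z-\zeta|\le\delta(\zeta)/(7\ell)$, then the factorization of $p$ gives

$$|p(z)|\ge\tau\Big(1-\frac1{7\ell}\Big)^\ell\ge\frac67\tau>\theta,$$

because $\theta^{1/4}\le2^{-1/4}<6/7$. For $|\zeta|\ge4d$ we conclude from (4.2) that

$$\operatorname{dist}(\zeta,\mathcal H_k(A))\ge\min\Big\{2d,\frac{\delta(\zeta)}{7\ell}\Big\}\ge\frac{e^{-X(\zeta)}}{56\ell\kappa}. \tag{4.3}$$

If also $|\zeta|\le2$, then $\|\zeta I-A\|\le3$, and Theorem 3.2 gives $\|R(\zeta)\|\le(6888\,\ell\kappa\,e^{X(\zeta)})^k$. Since $6888\,\ell\kappa\le e^{3\Lambda}$,

$$\log\|AR(\zeta)\|\le k\,\big(3\Lambda+X(\zeta)\big). \tag{4.4}$$

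The bound (4.4) also holds for $|\zeta|<4d$. If $\kappa=\kappa(A)$, this is because $AR(\zeta)=(\zeta A^{-1}-I)^{-1}$ has norm at most two. For the other choice of $\kappa$, the hull lies in $|z|\ge8d$, so (4.3) remains true. Finally, for $|\zeta|>2$ we have $\|AR(\zeta)\|\le1$.

It remains to integrate $X$ over $|\zeta|\le2$. There,

$$\tau=|p(\zeta)|\le\frac{\delta(\zeta)}d\Big(1+\frac2d\Big)^{\ell-1}.$$

Using $\log(17\kappa)\le3\kappa$ and $u_0>1/2$, we obtain

$$X(\zeta)\le u_0+\ell\log(17\kappa)\le8u_0\ell\kappa .$$

Lemma 4.2 now yields

$$\begin{aligned}\int_{|\zeta|\le2}X\,d\omega&\le\int_0^{8u_0\ell\kappa}\min\Big\{1,\frac{2u_0}t\Big\}dt+\int_0^\infty\min\Big\{1,\frac{4\ell}\pi e^{-t/4}\Big\}dt\\&=2u_0\log(4e\ell\kappa)+4\log(4e\ell/\pi)\;\le\;(2u_0+4)\Lambda .\end{aligned}$$

Together with (4.4), this shows

$$\int\log\|AR(\zeta)\|\,d\omega(\zeta)\le k\Lambda(7+2u_0)\le16\,k\Lambda u_0 ,$$

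and (4.1) follows from Lemma 4.1. For $m=\lfloor17k\ell\Lambda\rfloor$ the exponent in (4.1) exceeds $\frac34k\Lambda>1$. ☐

With the second choice of $\kappa$, the bound (4.1) uses no information about $A$ other than $\mathcal H_k(A)$ and $\|A\|$. With the first choice we obtain the comparison of iteration counts.

**COROLLARY 4.4.** *The inequalities (1.4) hold for every nonsingular matrix $A$ and every $0<\varepsilon\le1/2$.*

*Proof.* The left inequality follows from (1.3). For the right one, apply Theorem 4.3 with $k=\ell=h_A(\varepsilon)$ and $\theta=\varepsilon$. ☐

## 5. Sharpness of the upper bound.

Our examples are built from 2 by 2 blocks with one large entry, a device that also underlies Toh's example [23]. We first describe the idea. Let $\eta\equiv e^{2\pi\mathbf i/3}$. The map $z\mapsto(1-z)^3$ identifies the three points $1-s$, $1-\eta s$ and $1-\bar\eta s$. We place eigenvalues at the last two, for many $s$ near one, and make the corresponding eigenvectors almost parallel. A polynomial of moderate degree and moderate norm is then nearly a polynomial in $(1-z)^3$. So it cannot distinguish the eigenvalues from the origin, which is the third point for $s=1$. The hull does make this distinction.

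The following lemma is a cubic analogue of a result of Davis, Li and Salemi [6], who show that $\mathcal H_4(A)=\sigma(A)$ when $A^2$ is Hermitian.

**LEMMA 5.1.** *Let $B$ be block diagonal. Suppose that each block is either a real number $x\ge1$, or of the form $I-sG$, where $s>0$ and $G$ is a real 2 by 2 matrix with eigenvalues $\eta,\bar\eta$. The matrix $G$ may vary from block to block. Then $\mathcal H_6(B)=\sigma(B)$.*

*Proof.* Since $G^3=I$, each block $B_i$ satisfies $(I-B_i)^3=t_iI$, where $t_i=s^3>0$ or $t_i=(1-x)^3\le0$. Blocks with equal $t_i$ have the same characteristic polynomial.

Let $z\notin\sigma(B)$ and $t\equiv(1-z)^3$. If $t$ is not real, apply Lemma 2.1(i) to $q(w)=\pm\mathbf i(1-w)^3$ with the appropriate sign. If $t$ is real, let $\chi$ be the characteristic polynomial of the blocks with $t_i=t$, and let $\chi\equiv1$ if there are none. Then $\chi(z)\ne0$, and we define

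$$q(w)\equiv\gamma\big((1-w)^3-t\big)^2-\chi(w)/\chi(z).$$

We have $q\in\mathcal P_6$ and $q(z)=-1$. If $t_i=t$, then $q(B_i)=0$. For all other blocks, the Hermitian part of $q(B_i)$ is positive definite once $\gamma$ is large. By Lemma 2.1(i), $z\notin\mathcal H_6(B)$. ☐

For $M>0$, a finite set $\mathcal S\subset(0,1]$ containing $1$, and a finite set $\mathcal X\subset[1,\infty)$, define

$$B\equiv\bigoplus_{s\in\mathcal S}(I-sG)\;\oplus\;\operatorname{diag}(x)_{x\in\mathcal X},\qquad G\equiv\begin{pmatrix}0&M\\-1/M&-1\end{pmatrix}. \tag{5.1}$$

This matrix is nonsingular, and Lemma 5.1 applies to it.

Given $P\in\pi_m$, write $Q(w)\equiv P(1-w)=Q_0(w)+Q_1(w)+Q_2(w)$, where $Q_i$ collects the monomials whose degree is congruent to $i$ modulo three. Put $D\equiv Q_1-Q_2$. Since $G^2=-I-G$,

$$P(I-sG)=\big(Q_0(s)-Q_2(s)\big)I+D(s)\,G .$$

The upper right entry shows that

$$|D(s)|\le\|P(B)\|/M,\qquad s\in\mathcal S. \tag{5.2}$$

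Next, $1-\eta$ is an eigenvalue of $B$, and $Q(1)=1$. Hence $P(B)$ has the eigenvalue

$$Q(\eta)=1+(\eta-1)Q_1(1)+(\eta^2-1)Q_2(1).$$

Each of $Q_1(1)$ and $Q_2(1)$ is an average of $D(1),D(\eta),D(\eta^2)$, multiplied by factors of modulus one. Therefore

$$\|P(B)\|\ge1-2\sqrt3\,\max_{|w|=1}|D(w)| . \tag{5.3}$$

On the other hand, the polynomial $p_2(z)\equiv1-z+z^2/3$ vanishes at $1-\eta$ and $1-\bar\eta$, and

$$|p_2(1-\eta^{\pm1}s)|=\tfrac13|1-s|\,|\eta s-\bar\eta|\le\tfrac23(1-s),\qquad0<s\le1. \tag{5.4}$$

These estimates already show that the hull alone guarantees no progress of GMRES.

**THEOREM 5.2.** *For every $0<\varepsilon<1$ and every $m\ge1$, there is a real nonsingular matrix $A$ with*

$$\mathcal H_6(A)=\sigma(A),\qquad\Theta_6^A\le\varepsilon,\qquad\Psi_m^A\ge1-\varepsilon .$$

*Proof.* In (5.1), let $\mathcal X$ be empty, and let $\mathcal S\subset[1-\varepsilon,1]$ have $m+1$ elements. Lemma 5.1 and (5.4) give $\Theta_6^B\le\varepsilon$ for every $M$.

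Let $P\in\pi_m$ satisfy $\|P(B)\|=\Phi_m^B\le1$. By (5.2) and Lagrange interpolation, $\max_{|w|=1}|D(w)|\le C_{\mathcal S}/M$, where $C_{\mathcal S}$ depends only on $\mathcal S$. By (5.3), $\Phi_m^B\ge1-\varepsilon$ for large $M$. Now apply Lemma 2.2. ☐

The condition number of these matrices is large. We will reduce it by passing to a block cyclic $N$th root. This is modeled on the correspondence in [21, Section 4] between a Jordan block with eigenvalue $\lambda^N$ and an $N$ times larger one with eigenvalue $\lambda$.

**LEMMA 5.3.** *Let $B$ be given by (5.1), and let $N\ge1$. Then there is a real matrix $A$ such that*

$$\kappa(A)=\kappa(B)^{1/N},\qquad\mathcal H_{6N}(A)=\sigma(A)=\{z:z^N\in\sigma(B)\},$$

*and $\Phi_m^A\ge\Phi_{\lfloor m/N\rfloor}^B$ for all $m$.*

*Proof.* Write the polar decomposition of $B$ as $B=UF^N$, with $U$ orthogonal and $F$ positive definite. The matrix $F$ is real and has the same block structure as $B$. Define $A$ on block vectors by

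$$A(v_1,\dots,v_N)\equiv(UFv_N,\,Fv_1,\dots,Fv_{N-1}).$$

The singular values of $A$ are those of $F$, which gives $\kappa(A)=\kappa(B)^{1/N}$. Moreover,

$$A^N=B\oplus FBF^{-1}\oplus\dots\oplus F^{N-1}BF^{1-N}.$$

This matrix satisfies the assumption of Lemma 5.1, so $\mathcal H_6(A^N)=\sigma(B)$. Lemma 2.1(ii) gives $\mathcal H_{6N}(A)\subseteq\{z:z^N\in\sigma(B)\}$. The latter set equals $\sigma(A)$, because $A$ is similar to $e^{2\pi\mathbf i/N}A$.

Finally, the diagonal blocks of $A^j$ vanish unless $N$ divides $j$. For $P\in\pi_m$, the first diagonal block of $P(A)$ is therefore $\tilde P(B)$ with some $\tilde P\in\pi_{\lfloor m/N\rfloor}$. This proves the last assertion. ☐

**THEOREM 5.4.** *There are absolute constants $c,C>0$ with the following property. Let $6\le k\le\ell$ be integers, and let $K>1$ satisfy $k\log K\ge C\log\ell$. Then there is a real nonsingular matrix $A$ with*

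$$\kappa(A)\le K,\qquad\mathcal H_k(A)=\sigma(A),\qquad\Theta_{k,\ell}^A\le\tfrac13,$$

*for which*

$$\Psi_m^A\ge1-K^{-ck}\ge\tfrac56\qquad\text{for all } m\le c\,k\ell\log K. \tag{5.5}$$

*Proof.* Let $\alpha>0$ be the minimum, over the unit circle, of the harmonic measure of the slit $[7/8,1]$ in the disk $|w|<2$. We take $c\equiv\alpha/540$ and $C\equiv1/c$, so that $C\ge540$. Define

$$N\equiv\lfloor k/6\rfloor,\qquad L\equiv\lfloor\ell/(2N)\rfloor,\qquad M\equiv K^{N/2}/2,\qquad\nu\equiv\lfloor\tfrac\alpha6L\log M\rfloor .$$

Then $N\ge k/11$, $L\ge3$ and $NL\ge\ell/3$. The assumption on $K$ gives

$$\log M\ge\tfrac k{30}\log K,\qquad M\ge L^2. \tag{5.6}$$

Choose finite sets $\mathcal S\subset[7/8,1]$, with $1\in\mathcal S$, and $\mathcal X\subset[1,L^2]$. We take them so dense that the maximum modulus of any polynomial in $\mathcal P_\nu$ on each interval is at most twice its maximum modulus on the corresponding set. Let $B$ be given by (5.1), and let $A$ be the matrix of Lemma 5.3. Since $k\ge6N$, we have $\mathcal H_k(A)=\sigma(A)$.

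We first check the condition number. Each 2 by 2 block of $B$ has norm at most $2+M\le2M$ and determinant $1+s+s^2\ge1$. Its inverse thus also has norm at most $2M$. The remaining blocks lie in $[1,M]$. Hence $\kappa(B)\le4M^2=K^N$ and $\kappa(A)\le K$.

Next we bound $\Theta_{k,\ell}^A$. With the Chebyshev polynomial $T_L$, put

$$f(z)\equiv\frac{1-T_L(1-2z/L^2)}{2z},\qquad p\equiv p_2f^2 .$$

Since $T_L'(1)=L^2$, we have $f\in\pi_{L-1}$ and $p\in\pi_{2L}$. On $[1,L^2]$ we have $0\le f(z)\le1/z$ and $0<p_2(z)\le z^2/3$, so $|p|\le1/3$ there. The standard bound $0\le T_L^{(j)}(1)\le L^{2j}/(2j-1)!!$ gives, for $|z|\le2$,

$$|f(z)|\le\frac1{2|z|}\sum_{j\ge1}\frac{(4|z|)^j}{(2j)!}\le\frac{\cosh(2\sqrt2)-1}4<2 .$$

The eigenvalues $1-\eta^{\pm1}s$ lie in this disk, and by (5.4) we have $|p_2|\le1/12$ at these points. Thus $|p|\le1/3$ on all of $\sigma(B)$. The polynomial $p(z^N)$ has degree at most $2LN\le\ell$, and it shows that $\Theta_{k,\ell}^A\le1/3$.

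We now bound $\Phi_\nu^B$ from below. Let $P\in\pi_\nu$ satisfy $\|P(B)\|=\Phi_\nu^B\le1$. Then $|P|\le2$ on $[1,L^2]$. The Bernstein–Walsh inequality for this interval gives

$$|P(z)|\le2e^{\nu g(z)},\qquad\cosh g(z)=\frac{|z-1|+|z-L^2|}{L^2-1},\quad g(z)\ge0 .$$

For $|z-1|\le2$ we have $\cosh g(z)\le1+4/(L^2-1)\le1+9/(2L^2)$, and so $g(z)\le3/L$. Therefore $|Q(w)|\le2M^{\alpha/2}$ for $|w|\le2$.

Each $Q_i$ is an average of rotations of $Q$, multiplied by factors of modulus one. Hence $|D(w)|\le4M^{\alpha/2}$ for $|w|\le2$. By (5.2) and the choice of $\mathcal S$, we also have $|D|\le2/M$ on $[7/8,1]$. The two-constant theorem [19, Section 4.3] yields

$$\max_{|w|=1}|D(w)|\le(2/M)^\alpha\,(4M^{\alpha/2})^{1-\alpha}\le4M^{-\alpha/2}.$$

From (5.3) and (5.6) we obtain

$$\Phi_\nu^B\ge1-14M^{-\alpha/2}\ge1-14K^{-9ck}\ge1-K^{-ck}\ge\tfrac56,$$

where the last two steps use $K^{ck}\ge\ell\ge6$.

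If $m\le ck\ell\log K$, then (5.6) and $NL\ge\ell/3$ give $m/N\le90\,cL\log M=\frac\alpha6L\log M$. Thus $\lfloor m/N\rfloor\le\nu$, and Lemma 5.3 gives $\Phi_m^A\ge\Phi_\nu^B$. Replacing $A$ by the matrix of Lemma 2.2 proves (5.5). ☐

For $6\le k\le\ell$ and $K\ge\ell^C$, the number $17k\ell\Lambda$ in Theorem 4.3, with $\kappa=\kappa(A)\le K$ and $\theta=1/2$, is therefore optimal up to an absolute constant. The case $\ell=k$ determines how far the prediction of (1.3) can be from the truth.

**COROLLARY 5.5.** *Let $c$ and $C$ be the constants in the proof of Theorem 5.4. For $k\ge C$ and $K\ge k$,*

$$c\,k^2\log K\;\le\;\max\big\{m_A(\tfrac12):\ h_A(\tfrac12)\le k,\ \kappa(A)\le K\big\}\;\le\;51\,k^2\log K,$$

*where the maximum is taken over nonsingular matrices of all orders. The same bounds hold when $m_A$ is defined with worst-case instead of ideal GMRES.*

*Proof.* The upper bound follows from Corollary 4.4, (1.1), and $20kK\le K^3$. The lower bound follows from Theorem 5.4 with $\ell=k$. ☐

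## 6. Further discussion.

The Jordan block studied in [21] shows that $\Phi_k^A/\Theta_k^A$ can grow with $k$. By Theorem 5.2, this ratio is unbounded already for the fixed degree $k=6$. Comparing the two values at the same step thus cannot lead to a general theory. Comparing iteration counts does, as (1.4) shows. The lower bound in (1.4) is attained by every normal matrix. The upper bound is attained, up to a constant and in the range of Corollary 5.5, by matrices whose hull of degree $k$ consists only of their eigenvalues.

The proofs of Theorems 3.2, 3.3 and 4.3 do not use the inner product or the finite dimension. They remain valid for any induced matrix norm, and for bounded operators on a complex Banach space, with the hull defined by the same norm.

We have not tried to optimize the constants, and three questions remain open.

1. For fixed $K>1$ and large $k$, Theorem 5.4 and Corollary 4.4 place the maximum in Corollary 5.5 between constant multiples of $k^2$ and $k^2\log k$. We do not know whether the factor $\log k$ is needed.
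2. The dependence on the condition number can be removed for $k=1$, by Crouzeix's theorem, and cannot be removed for $k\ge6$. We have not decided the cases $2\le k\le5$.
3. The Jordan block of order $k$ shows that a bound as in Theorem 3.3 must involve derivatives up to order $k-1$. If this order were sufficient, one would have a common generalization of the theorems of Crouzeix and of Gelfand and Shilov, up to constants depending on $k$.
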